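# A Tangent-Plane Proof of the Progress Bound for Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting for label ranking fits a linear scoring function to a collection of preference graphs. Dekel, Manning and Singer gave such an algorithm and proved a lower bound on the amount by which each iteration reduces its loss. We give a simpler proof of their theorem. With two multiplicative variables for each weight, the loss becomes a *concave* function, and the statistics computed by the algorithm become its partial derivatives, up to a common factor. The theorem then says that this function lies below its tangent plane. The proof is self-contained, covers every graph decomposition, and gives the original constant.

## 1 Introduction

This paper concerns the analysis of the label ranking algorithm of Dekel, Manning and Singer [3]. The algorithm receives instances annotated with directed graphs, whose edges express preferences between labels, and learns a weighted sum of base ranking functions. On each iteration it computes two numbers for base function $j$. The number $W_j^+$ measures the preferences that the function contradicts, and $W_j^-$ measures those it supports. All of the weights are then changed at once. The main theorem of [3] states that the loss drops by at least $\frac1\rho\sum_j\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$, where $\rho$ is a normalizing constant.

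The proof in [3] follows Collins, Schapire and Singer [1] and builds the bound in stages. It first linearizes the logarithm in the loss of each subgraph and regroups the resulting estimates by edges. It then writes the change in each exponent as a subconvex combination of signed steps, applies Jensen's inequality, and regroups again by base function and sign. Related work builds its bounds in the same way. Lange and Zhou [5] bound the logarithm of a posynomial by a supporting line followed by the arithmetic-geometric mean inequality. She and Tang [6] use Jensen's inequality to extend iterative scaling.

Our approach replaces this construction with one tangent-plane inequality, applied to the whole loss. The idea of seeking concavity in multiplicative variables is due to Yuille and Rangarajan [7], whose work is the closest to ours. They used it to express generalized iterative scaling [2], in which the features are non-negative, as a concave-convex procedure. Their substitution $r=e^\lambda$ does not suffice for label ranking, where the features have both signs. For instance, it turns $\ln(1+e^{-\lambda})$ into $\ln(1+1/r)$, which is strictly convex. The remedy is to treat $r$ and $1/r$ as independent variables. This amounts to the standard splitting of a feature into positive and negative parts, and reciprocals serve a similar purpose in [5]. Our contribution is to observe that these two devices together yield the theorem of [3] directly.

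We fix notation in Sec. 2, state and prove the theorem in Sec. 3, and close with a summary in Sec. 4.

## 2 Problem Setting

The setting is that of [3]. Let $\mathcal X$ be a set of instances and $\mathcal Y$ a set of labels, which need not be finite. Given base functions $h_1,\dots,h_n:\mathcal X\times\mathcal Y\to\mathbb R$, a vector $\boldsymbol\lambda\in\mathbb R^n$ defines the ranking function $f=\sum_j\lambda_jh_j$.

A training set $S=\{(\mathbf x_i,\mathbf G_i)\}_{i=1}^m$ pairs each instance with a *preference graph*, a simple directed graph on $\mathcal Y$ with a finite edge set $E_i$. An edge $e$ asks that the label $\mathrm{init}(e)$ score higher than the label $\mathrm{term}(e)$. Cycles are allowed. A *decomposition procedure* $\mathcal A$ maps $\mathbf G_i$ to $s_i$ subgraphs with edge sets $E_{i,1},\dots,E_{i,s_i}\subseteq E_i$. These sets may overlap and need not cover $E_i$.

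For each edge $e\in E_i$ define $\boldsymbol\pi_{i,e}\in\mathbb R^n$, and define the constant $\rho$, by

$$
\pi_{i,e,j}=h_j(\mathbf x_i,\mathrm{term}(e))-h_j(\mathbf x_i,\mathrm{init}(e)),
\qquad
\rho=\max_{i,e}\sum_{j=1}^n|\pi_{i,e,j}| .
$$

We take $\rho>0$, since otherwise the algorithm is undefined and there is nothing to learn. The *loss* of $f$, written $\mathcal L(f,S,\mathcal A)$ in [3], is

$$
\mathcal L(\boldsymbol\lambda)=\sum_{i=1}^m\frac1{s_i}\sum_{k=1}^{s_i}
\ln\Big(1+\sum_{e\in E_{i,k}}\exp(\boldsymbol\lambda\cdot\boldsymbol\pi_{i,e})\Big). \tag{1}
$$

The definition in [3] uses logarithms to base 2, which multiplies Eq. (1) by $1/\ln2>1$. A non-negative lower bound on the decrease of Eq. (1) therefore holds in base 2 as well.

## 3 Bounding the Decrease in Loss

The algorithm of [3] is shown in Fig. 1. Its step is finite when all of the $W^\pm_{t,j}$ are positive. Vanishing values require a convention, and we treat them directly after the proof.

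---

INITIALIZE: $\boldsymbol\lambda_1=\mathbf 0$

ITERATE: For $t=1,2,\dots$

$$
q_{t,i,e}=\sum_{k:\,e\in E_{i,k}}\frac{\exp(\boldsymbol\lambda_t\cdot\boldsymbol\pi_{i,e})}{1+\sum_{e'\in E_{i,k}}\exp(\boldsymbol\lambda_t\cdot\boldsymbol\pi_{i,e'})},
\qquad
W^\pm_{t,j}=\sum_{i=1}^m\sum_{e\in E_i}\frac{q_{t,i,e}\,\pi^\pm_{i,e,j}}{s_i},
$$

$$
\Lambda_{t,j}=\frac12\ln\frac{W^+_{t,j}}{W^-_{t,j}},
\qquad
\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t-\frac{\boldsymbol\Lambda_t}{\rho}.
$$

---

Figure 1: The algorithm of [3], written with the notation $\pi^\pm=\max\{\pm\pi,0\}$.

**Theorem 1 (Dekel, Manning and Singer [3])** *For every training set $S$, every decomposition procedure $\mathcal A$ and every iteration $t$ of the algorithm in Fig. 1,*

$$
\mathcal L(\boldsymbol\lambda_t)-\mathcal L(\boldsymbol\lambda_{t+1})\;\ge\;\frac1\rho\sum_{j=1}^n\Big(\sqrt{W^+_{t,j}}-\sqrt{W^-_{t,j}}\Big)^2 .
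$$

**Proof** For $\mathbf u,\mathbf v\in(0,\infty)^n$ let

$$
F(\mathbf u,\mathbf v)=\sum_{i=1}^m\frac1{s_i}\sum_{k=1}^{s_i}
\ln\Big(1+\sum_{e\in E_{i,k}}\exp(\boldsymbol\lambda_t\cdot\boldsymbol\pi_{i,e})
\prod_{j=1}^n u_j^{\pi^+_{i,e,j}/\rho}\,v_j^{\pi^-_{i,e,j}/\rho}\Big).
$$

By the choice of $\rho$, each product is a monomial $M=\prod_l w_l^{a_l}$ with $a_l\ge0$ and $\sum_l a_l\le1$. Such a monomial is concave: its second derivative in the direction $(z_lw_l)_l$ is $M\big[(\sum_l a_lz_l)^2-\sum_l a_lz_l^2\big]$, which is at most zero by the Cauchy–Schwarz inequality. Since the logarithm is increasing and concave, $F$ is concave.

At $(\mathbf 1,\mathbf 1)$ we have $F=\mathcal L(\boldsymbol\lambda_t)$, and the chain rule gives $\partial F/\partial u_j=W^+_{t,j}/\rho$ and $\partial F/\partial v_j=W^-_{t,j}/\rho$. A concave function lies below its tangent plane, so

$$
\mathcal L(\boldsymbol\lambda_t)-F(\mathbf u,\mathbf v)\;\ge\;\frac1\rho\sum_{j=1}^n\Big[W^+_{t,j}(1-u_j)+W^-_{t,j}(1-v_j)\Big]. \tag{2}
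$$

Take $u_j=1/v_j=\exp(-\Lambda_{t,j})=\sqrt{W^-_{t,j}/W^+_{t,j}}$. The product in $F$ becomes $\exp(-\boldsymbol\Lambda_t\cdot\boldsymbol\pi_{i,e}/\rho)$, so $F(\mathbf u,\mathbf v)=\mathcal L(\boldsymbol\lambda_{t+1})$. The $j$th bracket in Eq. (2) becomes $\big(\sqrt{W^+_{t,j}}-\sqrt{W^-_{t,j}}\big)^2$. $\blacksquare$

Eq. (2) also covers the cases in which the formula for $\Lambda_{t,j}$ breaks down, which [3] leaves implicit. If $W^+_{t,j}=W^-_{t,j}=0$, coordinate $j$ does not affect the loss and we set $\Lambda_{t,j}=0$. If only $W^-_{t,j}$ vanishes, we read $\Lambda_{t,j}=+\infty$ as a limit. Here $F$ does not depend on $v_j$ and extends continuously to $u_j=0$, where the $j$th bracket equals $W^+_{t,j}$, as required. The case in which only $W^+_{t,j}$ vanishes is symmetric. Edges whose exponential has become zero are omitted from later iterations, and the same proof applies with $\rho$ and the $s_i$ unchanged.

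With $v_j=1/u_j$, Eq. (2) is the estimate that [1, 3] reach in stages. The underlying facts are also related, since their Jensen step and the concavity of $M$ are both forms of the arithmetic-geometric mean inequality. The saving is that concavity passes through the sums and the logarithm without calculation, so no estimates for individual subgraphs or edges have to be formed and recombined. The proof also accounts for each part of the algorithm. The constant $\rho$ brings the degree of every monomial down to at most one, and $q$ and $W^\pm$ compute the gradient. The step minimizes the tangent plane subject to $u_jv_j=1$ for all $j$.

Thm. 1 is followed in [3] by a discussion of convergence, which assumes compactness and a unique minimizer. For completeness we show that, when the steps are finite, the theorem implies $\mathcal L(\boldsymbol\lambda_t)\to\inf\mathcal L$ without either assumption. The argument is the usual maximum-entropy one (see [1, 4]).

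Adjoin to each $E_{i,k}$ a dummy edge with $\boldsymbol\pi=\mathbf 0$. Let $p_{i,k,e}(\boldsymbol\lambda)\propto\exp(\boldsymbol\lambda\cdot\boldsymbol\pi_{i,e})$ be the corresponding probability distribution on the enlarged set, and choose a subsequence along which $p(\boldsymbol\lambda_t)$ converges to some $p^\star$. The loss is non-negative and the $W^\pm_{t,j}$ are bounded, so Thm. 1 forces $W^+_{t,j}-W^-_{t,j}\to0$ for every $j$. In the limit this says that $\sum_{i,k,e}p^\star_{i,k,e}\boldsymbol\pi_{i,e}/s_i=\mathbf 0$.

The logarithm indexed by $(i,k)$ in Eq. (1) equals $\boldsymbol\lambda\cdot\boldsymbol\pi_{i,e}-\ln p_{i,k,e}(\boldsymbol\lambda)$ for every $e$ in the enlarged set. Averaging under $p^\star$ cancels the linear terms. Hence, for every $\boldsymbol\lambda$,

$$
\mathcal L(\boldsymbol\lambda)=-\sum_{i,k,e}\frac{p^\star_{i,k,e}}{s_i}\ln p_{i,k,e}(\boldsymbol\lambda)
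\;\ge\;-\sum_{i,k,e}\frac{p^\star_{i,k,e}}{s_i}\ln p^\star_{i,k,e},
$$

where the sums run over the support of $p^\star$ and the inequality follows from $\ln x\le x-1$. Along the subsequence the middle expression tends to the right-hand side, which is therefore $\inf\mathcal L$. The losses are non-increasing, so the whole sequence has this limit. If the iterates also stay in a compact set and the minimizer is unique, continuity shows that they converge to it.

## 4 Summary

We proved the progress bound of [3] by extending the label ranking loss to a concave function of $2n$ positive variables and comparing that function with one tangent plane. The proof uses nothing about the preference graphs or their decomposition beyond the bound $\sum_j|\pi_{i,e,j}|\le\rho$. Of the logarithm it uses only that it is differentiable, increasing and concave. It therefore applies to any other function with these properties, once the edge weights $q_{t,i,e}$ are computed from that function's derivative.

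## References

[1] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

[2] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43(5):1470–1480, 1972.

[3] O. Dekel, C. D. Manning, and Y. Singer. Log-linear models for label ranking. NIPS 16, pages 497–504, 2003.

[4] S. Della Pietra, V. Della Pietra, and J. Lafferty. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19(4):380–393, 1997.

[5] K. Lange and H. Zhou. MM algorithms for geometric and signomial programming. arXiv:1007.2371, 2010.

[6] Y. She and S. Tang. Iterative proportional scaling revisited: a modern optimization perspective. arXiv:1610.02588, 2016.

[7] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 15(4):915–936, 2003.
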